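\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{arydshln}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\myheading}[1]{\vspace{0.5\baselineskip}\textsc{#1}}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\sep}{\mathbf{s}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\key}{\mathsf{Key}}
\newcommand{\notkey}{\mathsf{notKey}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\cone}{\mathsf{cone}}
\newcommand{\im}{\mathsf{Im}}
\newcommand{\cforest}{\mathsf{Cforest}}
\newcommand{\cold}{\mathsf{Cparsimony}}
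\newcommand{\cnew}{\mathsf{Cparsimony}^{+}}
\newcommand{\nexp}{\mathsf{NEXPTIME}}
\newcommand{\conexp}{\mathsf{coNEXPTIME}}
\newcommand{\ul}[1]{\underline{#1}}

\title{Parsimonious Counting for Primary Keys and\\ Conjunctive Queries with Self-Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a database that violates its primary keys, a counting query is answered by the least and the greatest count over all repairs.
A conjunctive query admits \emph{parsimonious counting} if both bounds can be found by counting the distinct values of some variables, once in the consistent answers and once in the ordinary answers.
Amezian El Khalfioui and Wijsen [ICDT 2023] characterized the self-join-free conjunctive queries with this property, and left the case of self-joins open.
We characterize the property for all conjunctive queries, by a condition on keys and two kinds of forbidden patterns of at most exponential size.
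We prove that deciding the property is $\conexp$-complete.
For a class that contains all self-join-free queries and permits restricted self-joins on single-attribute keys, we obtain a criterion that can be tested in polynomial time.
We also show that the first-order rewritability demanded by the original definition is automatic, so that allowing Datalog rewritings yields no further queries.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A database that violates its primary keys has several \emph{repairs}, each obtained by keeping one fact for every key value.
A counting query can return a different number on each repair.
The range semantics of Arenas, Bertossi, and Chomicki~\cite{ABC01} therefore reports, for each group, the least and the greatest of these numbers.
Computing this range is intractable in general.
Fuxman~\cite{Fuxman} observed that a simple recipe works for the queries in his class $\cforest$.
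One chooses suitable variables $\vec{x}$.
The upper bound is the number of distinct $\vec{x}$-values returned on the inconsistent database, and the lower bound is the number of distinct $\vec{x}$-values returned on every repair.
Amezian El Khalfioui and Wijsen~\cite{AW23} called this recipe \emph{parsimonious counting}.
They defined a syntactic class $\cold$ and proved the following.

\begin{theorem}[\cite{AW23}]\label{the:old}
A self-join-free conjunctive query admits parsimonious counting exactly when it belongs to $\cold$.
\end{theorem}

Many everyday queries have self-joins.
Take the relation of Fig.~\ref{fig:example}, which should store one department and one boss per employee, and the queries
\begin{align*}
q_1(z)&=\exists x\exists y\exists w\; E(\ul{x},z,y)\land E(\ul{y},z,w),\\
q_2(z)&=\exists x\exists v\exists y\exists w\; E(\ul{x},v,y)\land E(\ul{y},z,w).
\end{align*}
For each department $z$, the query $q_1$ counts the employees of $z$ whose boss also works in~$z$, and $q_2$ counts all employees whose boss works in~$z$.
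The upper bound that the recipe proposes for $q_2$ is:
\begin{quote}\small
\begin{verbatim}
SELECT   E2.Dept, COUNT(DISTINCT E1.Emp)
FROM     E AS E1, E AS E2
WHERE    E1.Boss = E2.Emp
GROUP BY E2.Dept
\end{verbatim}
\end{quote}
The database has two repairs.
For HR, the query $q_2$ counts only Ann in one of them and only Bob in the other, so the correct range is $[1,1]$.
The recipe gives the upper bound~$2$ and the lower bound~$0$.
For $q_1$, in contrast, we will see that the recipe is correct on every database.
Both queries fall into $\cforest$ if the two occurrences of $E$ are given different names, so the difference is due entirely to the self-join.

\begin{figure}\centering\small
\begin{tabular}{l|lll}
$E$ & $\ul{\mathit{Emp}}$ & $\mathit{Dept}$ & $\mathit{Boss}$\\\cline{2-4}
& Ann & HR & Bob\\\cdashline{2-4}
& Bob & HR & Dan\\
& Bob & IT & Cy\\\cdashline{2-4}
& Cy & HR & Dan\\\cdashline{2-4}
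& Dan & IT & Dan
\end{tabular}
\caption{An inconsistent database with primary key $\mathit{Emp}$.}\label{fig:example}
\end{figure}

Extending Theorem~\ref{the:old} to all conjunctive queries is posed as an open problem in~\cite{AW23}.
The obstacle named there is that parsimonious counting requires consistent first-order rewritings, and attack graphs describe these only for self-join-free queries.
We solve the problem without characterizing first-order rewritability.
We define a class $\cnew$ by a condition on keys and the absence of two kinds of patterns, called \emph{clashes} and \emph{seesaws}.
For a query with $n$ atoms, each pattern is a union of at most $4^n+2$ substitution instances of the query body.

\begin{theorem}[Main theorem]\label{the:main}
A conjunctive query, with or without self-joins, admits parsimonious counting if and only if it belongs to $\cnew$.
\end{theorem}

The theorem places no restriction on arities, keys, constants, or free variables.
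While membership in $\cold$ can be tested in quadratic time~\cite{AW23}, our patterns can be exponentially large.
The next theorem shows that no characterization for all conjunctive queries can be tested in polynomial time.

\begin{theorem}\label{the:complexity}
Given a conjunctive query and its schema, it is $\conexp$-complete to decide whether the query admits parsimonious counting.
Hardness holds for queries with one free variable, two constants, and no two key-equal atoms.
\end{theorem}

We prove two further results.
First, for \emph{tame} queries, which include all self-join-free queries and permit restricted self-joins on single-attribute keys, the patterns can be replaced by a polynomial-time criterion (Theorem~\ref{the:tame}).
Second, the rewritability conditions in the definition of parsimonious counting follow from the remaining condition (Proposition~\ref{pro:semantic}).
This answers another question of~\cite{AW23}: no query is gained by allowing rewritings in Datalog.

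Sections~\ref{sec:related} and~\ref{sec:preliminaries} cover related work and notation.
Section~\ref{sec:pc} analyzes the definition of parsimonious counting, and Section~\ref{sec:class} defines $\cnew$.
The two directions of Theorem~\ref{the:main} are proved in Sections~\ref{sec:soundness} and~\ref{sec:completeness}, and Theorem~\ref{the:complexity} in Section~\ref{sec:complexity}.
Section~\ref{sec:tame} treats tame queries, with proofs in the appendix.
Section~\ref{sec:conclusion} lists open problems.

\section{Related Work}\label{sec:related}

Repairs and consistent answers were introduced in~\cite{ABC99}, and range semantics in~\cite{ABC01}.
Fuxman's recipe underlies the ConQuer system~\cite{FFM05}; Dixit and Kolaitis~\cite{DK22} compute ranges with SAT solvers instead.

The closest work is~\cite{AW23}, whose definition of parsimonious counting we adopt unchanged.
Like that paper, we use Fuxman's optimistic and pessimistic repairs.
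Its authors later studied rewritings in a more expressive aggregate logic, for greatest lower bounds~\cite{AW24} and for least upper bounds~\cite{AW26}.
Those results cover more aggregate operators and more join patterns than $\cold$, but they also assume that the query is self-join-free.

Without aggregation, the complexity of consistent query answering for primary keys has been classified for self-join-free conjunctive queries~\cite{KW17,KW21}.
With self-joins, there are classifications for path queries~\cite{KOW21}, rooted tree queries~\cite{KOW24}, and queries with two atoms~\cite{PSS24}.
The classification in~\cite{KOW24} compares the subtrees below two occurrences of a relation name by means of homomorphisms.
Our criterion for tame queries combines this idea with the path condition of~\cite{AW23}.
Hannula~\cite{Hannula26} studies combined complexity.
He uses blocks with constant keys as universal quantifiers and atoms with binary keys as gates, and so does our reduction.
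The input of his problem includes a database, whereas ours asks about all databases.

\section{Preliminaries}\label{sec:preliminaries}

A \emph{term} is a variable or a constant.
An \emph{atom} has the form $F=R(\ul{\vec{s}},\vec{t})$, where the underlined terms occupy the primary-key positions of~$R$.
We write $\vars(F)$ for its variables, $\key(F)$ for the variables in $\vec{s}$, and $\notkey(F)$ for $\vars(F)\setminus\key(F)$.
Two atoms are \emph{key-equal} if they have the same relation name and the same terms at the primary-key positions.
A \emph{fact} is an atom without variables, and a \emph{database} is a finite set of facts.

Let $P$ be a finite set of atoms.
A \emph{block} of $P$ is a class of key-equal atoms.
The set $P$ is \emph{consistent} if all its blocks are singletons.
A \emph{repair} of $P$ is a subset with exactly one atom from each block.
We regard $P$ as a database by reading its variables as fresh constants.

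\myheading{Conjunctive Queries.}
We write $q(\vec{z})$ for a conjunctive query with free variables $\vec{z}$, and also use $q$ for its set of atoms.
Every variable of $q$ occurs in some atom, and $n$ always denotes the number of atoms.
A \emph{substitution} maps variables to terms and fixes constants; it is a \emph{valuation} if all its values are constants.
An \emph{embedding} of $q$ in $P$ is a substitution $\theta$ on the variables of $q$ with $\theta(q)\subseteq P$.
It is a \emph{$\vec{c}$-embedding} if $\theta(\vec{z})=\vec{c}$.
We call $P$ \emph{$\vec{c}$-certain} if $q$ has a $\vec{c}$-embedding in every repair of $P$.

Let $\vec{x}$ be a possibly empty tuple of distinct bound variables.
When $q$, $\vec{x}$, and $\vec{c}$ are understood, we write
\[
\ans(P)=\{\theta(\vec{x})\mid\theta\text{ is a $\vec{c}$-embedding in }P\},\qquad
\cert(P)=\bigcap\{\ans(\rep)\mid\rep\text{ is a repair of }P\}.
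\]

\myheading{Generic Valuations.}
Valuations $\theta_1,\theta_2,\dots$ are \emph{generic} if their values do not occur in $q$, and $\theta_i(u)=\theta_j(v)$ implies $u=v$.
In that case, $\theta_i(F)$ and $\theta_j(G)$ can be key-equal only if $F$ and $G$ are.

\myheading{Chase.}
We use the standard chase~\cite{AHV95}.
As long as the query has two distinct key-equal atoms, apply their most general unifier to the whole query.
If a unification fails, then $q$ has no embedding in any consistent database, and we call $q$ \emph{void}.
Otherwise the chase ends with a substitution $\sigma$ such that $\sigma(q)$ is consistent, and every embedding $\theta$ of $q$ in a consistent database satisfies $\theta=\theta\circ\sigma$.

\section{Parsimonious Counting}\label{sec:pc}

We say that $(\vec{c},[m,m'])$ is a \emph{range-consistent answer} to $q$ on $\db$ if $\db$ is $\vec{c}$-certain, and $m$ and $m'$ are the least and the greatest number of $\vec{c}$-embeddings in a repair of $\db$.
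In our notation, the definition of~\cite{AW23} reads as follows.

\begin{definition}[Parsimonious counting]\label{def:pc}
A conjunctive query $q(\vec{z})$ \emph{admits parsimonious counting on $\vec{x}$} if:
\begin{enumerate}[label=(\Alph*)]
\item\label{it:A} some first-order formula defines, on every $\db$, the tuples $\vec{c}$ for which $\db$ is $\vec{c}$-certain;
\item\label{it:B} some first-order formula defines, on every $\db$, the pairs $(\vec{c},\vec{d})$ with $\vec{d}\in\cert(\db)$; and
\item\label{it:C} on every $\db$, the range-consistent answers are exactly the tuples $(\vec{c},[m,m'])$ with $m=|\cert(\db)|\geq1$ and $m'=|\ans(\db)|$.
\end{enumerate}
The query \emph{admits parsimonious counting} if it does so on some $\vec{x}$.
\end{definition}

Following~\cite{Fuxman,AW23}, a repair $\rep$ of $\db$ is \emph{optimistic} if $\ans(\rep)=\ans(\db)$, and \emph{pessimistic} if $\ans(\rep)=\cert(\db)$.
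Before using these notions, we examine what~\ref{it:C} requires on consistent databases.

\begin{definition}
The tuple $\vec{x}$ \emph{determines} $q$ if $q$ is void, or if the atoms of $\sigma(q)$ can be ordered so that every key variable of an atom occurs in $\sigma(\vec{z})$, in $\sigma(\vec{x})$, or in an earlier atom.
Such an ordering is called a \emph{listing}.
\end{definition}

\begin{lemma}\label{lem:determines}
The tuple $\vec{x}$ determines $q$ if and only if, in every consistent database, embeddings of $q$ that agree on $\vec{z}$ and $\vec{x}$ are equal.
\end{lemma}
\begin{proof}
We can assume that $q$ is not void.
Given a listing, two such embeddings agree on $\sigma(\vec{z})$ and $\sigma(\vec{x})$, and by induction on every atom of the listing.
Hence they are equal.

Suppose there is no listing.
List atoms as long as possible, and let $V$ consist of the variables of $\sigma(\vec{z})$, $\sigma(\vec{x})$, and the listed atoms.
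Some variable of $\sigma(q)$ is outside $V$, and $\key(F)\subseteq V$ implies $\vars(F)\subseteq V$ for all $F\in\sigma(q)$.
Take generic valuations $\theta_1,\theta_2$ that agree exactly on $V$.
Since $\sigma(q)$ is consistent, so is $\theta_1(\sigma(q))\cup\theta_2(\sigma(q))$.
The embeddings $\theta_1\circ\sigma$ and $\theta_2\circ\sigma$ are distinct and agree on $\vec{z}$ and $\vec{x}$.
\end{proof}

\begin{lemma}\label{lem:run}
Suppose that $\vec{x}$ determines $q$.
If $\rep$ is a repair of $\db$ and $\vec{d}\notin\ans(\rep)$, then there are at most $n$ facts of $\rep$ such that $\vec{d}\notin\ans(\rep')$ for every repair $\rep'$ that contains them.
Moreover, condition~\ref{it:B} holds.
\end{lemma}
\begin{proof}
Both claims are trivial for void queries.
Otherwise the following procedure decides whether $\vec{d}\in\ans(\rep)$.
Match $(\sigma(\vec{z}),\sigma(\vec{x}))$ with $(\vec{c},\vec{d})$, and reject if this is impossible.
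Then go through the listing.
When an atom is reached, its key already has a value.
Reject if $\db$ has no corresponding block.
Otherwise read the fact of $\rep$ in that block and match the atom with it, rejecting if this is impossible with the values found so far.
Accept at the end of the listing.

A run reads at most $n$ facts, and it is the same on every repair that contains these facts.
This proves the first claim.
Every consistent subset of $\db$ extends to a repair.
Hence $\vec{d}\notin\cert(\db)$ if and only if some consistent sequence of at most $n$ facts of $\db$ makes the procedure reject.
This is a first-order property: quantify existentially over the facts, and state the required equalities, inequalities, and possibly the absence of a block.
\end{proof}

\begin{proposition}\label{pro:semantic}
For every conjunctive query $q$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
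\item $q$ admits parsimonious counting on $\vec{x}$;
\item condition~\ref{it:C} holds;
\item $\vec{x}$ determines $q$, and for all $\vec{c}$, every $\vec{c}$-certain database has an optimistic repair and a pessimistic repair.
\end{enumerate}
\end{proposition}
\begin{proof}
On a consistent database, \ref{it:C} says that the number of $\vec{c}$-embeddings is $|\ans(\db)|$.
So~\ref{it:C} implies that $\vec{x}$ determines $q$, by Lemma~\ref{lem:determines}.
We can therefore assume throughout that $\vec{x}$ determines $q$.
Then a repair $\rep$ has exactly $|\ans(\rep)|$ many $\vec{c}$-embeddings, and
\[\cert(\db)\subseteq\ans(\rep)\subseteq\ans(\db).\]
If $\db$ is not $\vec{c}$-certain, then $\cert(\db)=\emptyset$, and~\ref{it:C} holds for $\db$ and $\vec{c}$.
If $\db$ is $\vec{c}$-certain, then~\ref{it:C} says that each of the two inclusions is an equality for some repair.
Thus (ii) and (iii) are equivalent.

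Clearly (i) implies (ii).
Assume (iii).
Lemma~\ref{lem:run} gives a formula $\varphi(\vec{z},\vec{x})$ for~\ref{it:B}.
Since pessimistic repairs exist, $\db$ is $\vec{c}$-certain if and only if $\cert(\db)\neq\emptyset$.
So $\exists\vec{x}\,\varphi$ is a formula for~\ref{it:A}, and (i) holds.
\end{proof}

Consequently, Definition~\ref{def:pc} describes the same queries if first-order logic is replaced by any stronger language, such as Datalog with stratified negation.

\section{The Class $\cnew$}\label{sec:class}

Fix $q(\vec{z})$ and $\vec{x}$.
The first pattern describes two answers that need conflicting atoms.
Additional copies of the query make their group certain without creating new conflicts.

\begin{definition}[Clash]
A \emph{clash} consists of substitutions $\theta_1,\theta_2$, two distinct key-equal atoms $A_1,A_2$ of $P_0=\theta_1(q)\cup\theta_2(q)$, and a substitution $\gamma_\sep$ for each repair $\sep$ of $P_0$.
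All these substitutions map $\vec{z}$ to the same tuple $\vec{c}$.
With $P=P_0\cup\bigcup_\sep\gamma_\sep(q)$, we require:
\begin{enumerate}[label=(\arabic*)]
\item each atom of $P\setminus P_0$ is alone in its block of $P$, and $\gamma_\sep(q)\cap P_0\subseteq\sep$ for all $\sep$; and
\item for $i=1,2$, no embedding of $q$ in $P\setminus\{A_i\}$ agrees with $\theta_i$ on $\vec{z}$ and $\vec{x}$.
\end{enumerate}
\end{definition}

The second pattern describes two answers that can each be avoided, but only by opposite choices.
We write $[k]$ for $\{1,\dots,k\}$.

\begin{definition}[Seesaw]
A \emph{seesaw} of dimension $k$, where $1\leq k\leq n$, consists of substitutions $\theta_I$ for $\emptyset\neq I\subseteq[k]$ and $\mu_I$ for $I\subsetneq[k]$.
All $\theta_I$ map $(\vec{z},\vec{x})$ to one pair $(\vec{c},\vec{d}_1)$, and all $\mu_I$ map it to one pair $(\vec{c},\vec{d}_2)$.
With $P$ the union of all $\theta_I(q)$ and $\mu_I(q)$, we require:
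\begin{enumerate}[label=(\arabic*)]
\item the non-singleton blocks of $P$ are exactly $k$ pairs $\{A_1,B_1\},\dots,\{A_k,B_k\}$;
\item $\theta_I(q)$ and $\mu_I(q)$, where defined, are included in the repair $P_I$ that contains $B_i$ for $i\in I$ and $A_i$ for $i\notin I$; and
\item $\vec{d}_1\notin\ans(P_\emptyset)$ and $\vec{d}_2\notin\ans(P_{[k]})$.
\end{enumerate}
\end{definition}

\begin{definition}[The class $\cnew$]
A conjunctive query $q$ belongs to $\cnew$ if some tuple $\vec{x}$ of bound variables determines $q$ and has neither a clash nor a seesaw.
\end{definition}

In a clash, $P_0$ has at most $2n$ atoms and hence at most $4^n$ repairs.
So each pattern uses at most $4^n+2$ substitutions.
Up to renaming the terms that are not constants of $q$, there are only finitely many candidate patterns.

\begin{example}
For the query $q_2$ of Section~\ref{sec:introduction} and $\vec{x}=\langle x\rangle$, let $\theta_1$ and $\theta_2$ be the two HR-embeddings in Fig.~\ref{fig:example}.
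They form a clash in which $A_1,A_2$ are the two facts about Bob, and each $\gamma_\sep$ is $\theta_1$ or $\theta_2$.
They also form a seesaw of dimension~$1$.
\qed
\end{example}

\begin{example}
Excluding clashes is not enough.
Let $\vec{x}=\langle x_1,x_2\rangle$, and consider the Boolean query with atoms
\[R(\ul{x_1},y_1),\ R(\ul{y_1},y_1),\ S(\ul{y_1},y_1),\qquad S(\ul{x_2},y_2),\ R(\ul{y_2},y_2),\ S(\ul{y_2},y_2).\]
The tuple $\vec{x}$ determines the query.
Given a database, let $L$ be the set of constants $b$ for which both $R(\ul{b},b)$ and $S(\ul{b},b)$ are present.
Keep these facts, and in every other block keep a fact whose second value is in $L$, if there is one.
Any such repair is optimistic.
So the upper bound is always correct, and there is no clash by Lemma~\ref{lem:patterns} below.

Now let $P$ consist of $R(\ul{b},b)$, $S(\ul{b},b)$, and
\[A_1=R(\ul{a},a),\quad B_1=R(\ul{a},b),\quad A_2=S(\ul{a},b),\quad B_2=S(\ul{a},a).\]
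The answer $(a,b)$ is missing only in $P_\emptyset$, and the answer $(b,a)$ only in $P_{\{1,2\}}$.
This gives a seesaw of dimension~$2$.
Every repair has at least two embeddings, although $\cert(P)=\{(b,b)\}$.
\qed
\end{example}

\section{$\cnew$ Admits Parsimonious Counting}\label{sec:soundness}

We first prove that the conditions are sufficient.

\begin{theorem}\label{the:if}
Every query in $\cnew$ admits parsimonious counting.
\end{theorem}

The next two lemmas start in the same way.
In a smallest counterexample, deleting either of two conflicting facts must affect some answer.
The two affected answers already witness the failure.

\begin{lemma}\label{lem:optimistic}
If there is no clash, then every $\vec{c}$-certain database has an optimistic repair.
\end{lemma}
\begin{proof}
Let $\db$ be a smallest $\vec{c}$-certain database without an optimistic repair.
It is inconsistent, so it contains distinct key-equal facts $A_1,A_2$.
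Every repair of $\db\setminus\{A_i\}$ is a repair of $\db$.
Hence $\db\setminus\{A_i\}$ is $\vec{c}$-certain and has an optimistic repair.
That repair is not optimistic for $\db$, so $\ans(\db\setminus\{A_i\})\subsetneq\ans(\db)$.
For $i=1,2$, choose a $\vec{c}$-embedding $\theta_i$ in $\db$ with $\theta_i(\vec{x})\notin\ans(\db\setminus\{A_i\})$.
Then $A_i\in\theta_i(q)$.

Let $P_0=\theta_1(q)\cup\theta_2(q)$, and let $\Gamma$ contain one fact from each block of $\db$ that is disjoint from $P_0$.
For each repair $\sep$ of $P_0$, the set $\sep\cup\Gamma$ is a repair of $\db$, so it has a $\vec{c}$-embedding $\gamma_\sep$.
The resulting set $P$ satisfies $P\subseteq P_0\cup\Gamma\subseteq\db$.
Condition~(1) of a clash follows from the choice of $\Gamma$, and condition~(2) from the choice of $\theta_1,\theta_2$.
\end{proof}

\begin{lemma}\label{lem:pessimistic}
If $\vec{x}$ determines $q$ and there is no seesaw, then every $\vec{c}$-certain database has a pessimistic repair.
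\end{lemma}
\begin{proof}
Let $\db$ be a smallest $\vec{c}$-certain database without a pessimistic repair.
It contains distinct key-equal facts $C_1,C_2$.
As before, $\db\setminus\{C_i\}$ has a pessimistic repair, which is a repair of $\db$.
Hence we can choose $\vec{d}_i\in\cert(\db\setminus\{C_i\})\setminus\cert(\db)$ for $i=1,2$.
Every repair of $\db$ omits $C_1$ or $C_2$, and so has $\vec{d}_1$ or $\vec{d}_2$ as an answer.

Among the pairs of repairs $\rep,\rep'$ with $\vec{d}_1\notin\ans(\rep)$ and $\vec{d}_2\notin\ans(\rep')$, choose one that differs in the least number $k$ of blocks.
Then $k\geq1$.
Let $A_i\in\rep$ and $B_i\in\rep'$, for $i\in[k]$, be the facts chosen in these blocks.
Let $\rep_I$ arise from $\rep$ by replacing $A_i$ with $B_i$ for all $i\in I$.
By the minimality of $k$, we have $\vec{d}_1\in\ans(\rep_I)$ for $I\neq\emptyset$, and $\vec{d}_2\in\ans(\rep_I)$ for $I\neq[k]$.
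Let $\theta_I$ and $\mu_I$ be embeddings that witness this.

Since $\vec{d}_1\in\ans(\rep_{\{i\}})$, every $A_i$ is among the facts that Lemma~\ref{lem:run} provides for $\rep$ and $\vec{d}_1$.
Thus $k\leq n$.
The union $P$ of all $\theta_I(q)$ and $\mu_I(q)$ is included in $\rep\cup\rep'$.
It contains $B_i$, which $\theta_{\{i\}}$ must use, and $A_i$, which $\mu_{[k]\setminus\{i\}}$ must use.
Hence $P_I=P\cap\rep_I$, and we have a seesaw.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:if}]
Let $\vec{x}$ witness membership in $\cnew$.
Lemmas~\ref{lem:optimistic} and~\ref{lem:pessimistic} give item~(iii) of Proposition~\ref{pro:semantic}.
\end{proof}

\section{Completeness of $\cnew$}\label{sec:completeness}

The following converse completes the proof of Theorem~\ref{the:main}.

\begin{theorem}\label{the:onlyif}
If a conjunctive query admits parsimonious counting, then it is in $\cnew$.
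\end{theorem}

\begin{lemma}\label{lem:patterns}
The set $P$ of a clash is $\vec{c}$-certain and has no optimistic repair.
The set $P$ of a seesaw is $\vec{c}$-certain and has no pessimistic repair.
\end{lemma}
\begin{proof}
In a clash, each repair of $P$ has the form $\sep\cup(P\setminus P_0)$, and so includes $\gamma_\sep(q)$.
It omits some $A_i$, and therefore misses the answer $\theta_i(\vec{x})\in\ans(P)$.
In a seesaw, each repair has $\vec{d}_1$ or $\vec{d}_2$ as an answer, and neither belongs to $\cert(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:onlyif}]
Suppose that $q$ admits parsimonious counting on $\vec{x}$.
By Proposition~\ref{pro:semantic} and Lemma~\ref{lem:patterns}, $\vec{x}$ determines $q$ and has neither a clash nor a seesaw.
\end{proof}

\section{Complexity of $\cnew$}\label{sec:complexity}

This section proves Theorem~\ref{the:complexity}.
A \emph{dependency quantified Boolean formula} has the form
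\[\Phi=\forall u_1\dotsm\forall u_\ell\,\exists y_1(\vec{u}_1)\dotsm\exists y_m(\vec{u}_m)\;\psi,\]
where each $\vec{u}_j$ is a tuple of universal variables.
It is \emph{true} if there are Boolean functions $f_j$ such that $\psi$ holds under every assignment to $u_1,\dots,u_\ell$ when $y_j=f_j(\vec{u}_j)$.
Deciding truth is $\nexp$-complete~\cite{PRA01}; see also~\cite{CHLT22}.
By adding existential variables for subformulas, we can take $\psi$ in conjunctive normal form.
We assume that clauses are nonempty and contain no variable twice.
For a clause $C$, let $\vec{p}_C$ be its tuple of variables, and $\vec{b}_C$ the unique Boolean tuple that falsifies it.

The query $q_\Phi(z)$ uses the constants $0,1$ and has the following atoms.
\begin{itemize}
\item For $0\leq i\leq\ell$, where $u_0$ is a new variable:
\begin{gather*}
R_i(\ul{0,0},u_i),\quad R_i(\ul{0,z},u_i),\quad R_i(\ul{z,0},u_i'),\quad R_i(\ul{z,z},u_i'),\\
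T(\ul{u_i,u_i'},w_i),\quad T'(\ul{u_i,u_i'},w_i),\quad T(\ul{u_i,u_i},0),\quad O(\ul{x,w_i}).
\end{gather*}
\item For $1\leq j\leq m$: $Y_j(\ul{0,\vec{u}_j},y_j)$.
\item For each clause $C$: $K_C(\ul{\vec{p}_C},1)$ and $K_C(\ul{\vec{b}_C},0)$.
\item The atom $N(\ul{0},1)$, and for each $p\in\{u_1,\dots,u_\ell,y_1,\dots,y_m\}$:
\[N(\ul{p},\bar{p}),\quad N(\ul{\bar{p}},p),\quad R_0(\ul{0,p},s_p),\quad R_0(\ul{0,\bar{p}},t_p),\quad M(\ul{s_p,t_p},u_0).\]
\end{itemize}
All variables except $z$ are bound.
No two atoms are key-equal, and a tuple determines $q_\Phi$ if and only if it contains $x$.

Let $\beta_i$ denote the $R_i$-block with key $(0,0)$.
Informally, the first group of atoms ensures that the recipe can fail only if every $\beta_i$ is inconsistent.
The last group then forces the variables of $\Phi$ to take Boolean values.

\begin{lemma}\label{lem:true}
If $\Phi$ is true, then $q_\Phi$ does not admit parsimonious counting.
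\end{lemma}
\begin{proof}
Let $\db$ contain $R_i(\ul{0,0},0)$ and $R_i(\ul{0,0},1)$ for all $i$, as well as $R_0(\ul{0,1},0)$, $O(\ul{0,0})$, and $O(\ul{1,1})$.
The other relations are graphs of Boolean functions: exclusive or for $T$ and $T'$, disjunction for $M$, negation for $N$, the truth function of $C$ for $K_C$, and $f_j$ (after the leading $0$) for $Y_j$.
Only the blocks $\beta_i$ are inconsistent.

Put $z=0$.
A repair selects Boolean values for $u_0,\dots,u_\ell$.
These force $u_i'=u_i$, $w_i=0$, $x=0$, $y_j=f_j(\vec{u}_j)$, and $\bar{p}=1-p$.
They also force one of $s_p,t_p$ to be $u_0$ and the other to be $0$.
These values satisfy all atoms, so every repair has exactly one $0$-embedding.

In such an embedding, change each $u_i'$ to $1-u_i$, each $w_i$ to $1$, and $x$ to $1$.
The result is a $0$-embedding in $\db$.
Thus $|\ans(\db)|\geq2$ for every tuple that contains $x$, and~\ref{it:C} fails.
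The other tuples do not determine $q_\Phi$.
\end{proof}

\begin{lemma}\label{lem:false}
If $\Phi$ is false, then $q_\Phi$ admits parsimonious counting on $\langle x\rangle$.
\end{lemma}
\begin{proof}
Let $\db$ be $c$-certain.
By Proposition~\ref{pro:semantic}, it suffices to show that $\ans(\db)\subseteq\ans(\rep)$ for every repair~$\rep$.
Note that every repair contains all $O$-facts.

\emph{Case that $c\neq0$.}
The $R_i$-blocks with keys $(0,0)$ and $(0,c)$ are distinct, and every repair chooses facts with the same last value from them.
So both are singletons.
The same holds for the keys $(c,0)$ and $(c,c)$.
Hence all $c$-embeddings in $\db$ agree on $u_i$ and $u_i'$.
The same argument for $T$ and $T'$ shows that they agree on $w_i$.
Since $x$ occurs only in the atoms $O(\ul{x,w_i})$, every value of $x$ that is possible in $\db$ is possible in $\rep$.

\emph{Case that $c=0$ and some $\beta_i$ is a singleton $\{R_i(\ul{0,0},a)\}$.}
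A $0$-embedding in a repair gives $u_j$ and $u_j'$ the same value, and hence gives $w_j$ the value $0$, for all $j$.
Thus $\ans(\rep)=\{d\mid O(\ul{d,0})\in\db\}$.
Every repair contains $T(\ul{a,a},0)$, so this fact is alone in its block.
Every $0$-embedding $e$ in $\db$ has $e(u_i)=e(u_i')=a$, and therefore $e(w_i)=0$.
It follows that $e(x)\in\ans(\rep)$.

\emph{Case that $c=0$ and every $\beta_i$ has at least two facts.}
We show that $\Phi$ is true, so that this case does not occur.
Keep two facts in each $\beta_i$ and one fact in every other block.
The smaller database is still $0$-certain.
Let $e$ be a $0$-embedding in any of its repairs, and $e'$ a $0$-embedding in the repair that differs only in $\beta_0$.
Then $e(u_0)\neq e'(u_0)$.
The two embeddings agree on $u_1,\dots,u_\ell$, hence on all $y_j$, and hence on all $\bar{p}$.

Let $p$ be a variable of $\Phi$.
If $e(p)\neq0$ and $e(\bar{p})\neq0$, then the values of $s_p$ and $t_p$ come from singleton blocks.
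So $e$ and $e'$ agree on them, and by the $M$-atom also on $u_0$, a contradiction.
Thus $e(p)=0$ or $e(\bar{p})=0$.
In the latter case, $N(\ul{\bar{p}},p)$ and $N(\ul{0},1)$ give $e(p)=1$.
So $e(p)\in\{0,1\}$.

In particular, for $i\geq1$ the two values in $\beta_i$ are $0$ and $1$, and the repairs realize all assignments to $u_1,\dots,u_\ell$.
The consistent relation $Y_j$ therefore defines a total Boolean function $f_j$ with $e(y_j)=f_j(e(\vec{u}_j))$ for every such $e$.
The two $K_C$-atoms give $e(\vec{p}_C)\neq\vec{b}_C$ for every clause $C$.
Hence $\Phi$ is true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:complexity}]
The query $q_\Phi$ is computable in polynomial time, so hardness follows from Lemmas~\ref{lem:true} and~\ref{lem:false}.
For the upper bound, we use Theorem~\ref{the:main}.
To certify $q\notin\cnew$, go through the exponentially many sets of bound variables, and guess a clash or a seesaw for each set that determines $q$.
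A pattern has at most $n(4^n+2)$ atoms.
It can be verified in exponential time by trying all maps from the variables of $q$ to its terms.
\end{proof}

The reduction also shows that exponentially large patterns are needed.
For $\Phi=\forall u_1\dotsm\forall u_\ell\,\exists y_1(u_1,\dots,u_\ell)\,y_1$, the query $q_\Phi$ has $O(\ell)$ atoms and violates~\ref{it:C} for $\langle x\rangle$.
Every database that witnesses this falls under the last case in the proof of Lemma~\ref{lem:false}, and so has at least $2^\ell$ facts in $Y_1$.

\section{Comparison with $\cold$}\label{sec:tame}

By Theorems~\ref{the:old} and~\ref{the:main}, $\cold$ consists of the self-join-free queries in $\cnew$.
We now show that a polynomial-time description extends to many queries with self-joins.

For $Q\subseteq q$, let $\cl(Q)$ be the least set of variables that contains $\vec{z}$ and includes $\vars(F)$ whenever it includes $\key(F)$, for $F\in Q$.
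Put
\[U=\cl(q),\qquad W=\bigcap_{F\in q}\cl(q\setminus\{F\}).\]
The set $W$ plays the role of the free and frozen variables of~\cite{AW23}.
An atom is \emph{repeated} if another atom of $q$ has the same relation name.

\begin{definition}[Tame query]
A conjunctive query is \emph{tame} if no two distinct atoms are key-equal, and every repeated atom $F$ has a single primary-key position, holding a variable $v_F\notin U$ that occurs only once in $F$.
\end{definition}

Every self-join-free query is tame, and so are $q_1$ and $q_2$ of Section~\ref{sec:introduction}.

The \emph{reduced graph} of $q$ has the variables outside $W$ as vertices, with an edge between variables that occur together in an atom.
Let $\inn(F)$ be the set of vertices reachable from a vertex in $\notkey(F)$ by a path, possibly of length zero, that avoids $\key(F)$.
Let $\cone(F)$ consist of $F$ and all atoms that contain a variable of $\inn(F)$.
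We write $F\preceq G$ if some substitution $\varphi$ that fixes $W$ pointwise satisfies $\varphi(F)=G$ and $\varphi(\cone(F))\subseteq q$.
Finally, let $\vec{x}_0$ list the bound variables that belong to $\notkey(F)$ for no atom $F$.

\begin{theorem}\label{the:tame}
A tame query $q$ admits parsimonious counting if and only if:
\begin{enumerate}[label=(T\arabic*)]
\item\label{it:T1} $\vec{x}_0$ determines $q$;
\item\label{it:T2} no set $\inn(F)$ contains a variable of $\vec{x}_0$; and
\item\label{it:T3} $F\preceq G$ or $G\preceq F$ whenever $F$ and $G$ have the same relation name.
\end{enumerate}
In that case it does so on $\vec{x}_0$.
Whether all three conditions hold can be decided in polynomial time.
\end{theorem}

For self-join-free queries, \ref{it:T3} is trivial, and we obtain a description of $\cold$ that does not use attack graphs.

\begin{example}
Both $q_1$ and $q_2$ have $W=\{z\}$ and $\vec{x}_0=\langle x\rangle$, and satisfy~\ref{it:T1} and~\ref{it:T2}.
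Call their first atom $F$ and their second atom $G$.
In $q_1$, the substitution $y\mapsto x$, $w\mapsto y$ shows $G\preceq F$, so $q_1$ admits parsimonious counting.
In $q_2$, a witness of $G\preceq F$ would have to move $z$, and a witness of $F\preceq G$ would need an atom with key $w$.
So $q_2$ does not admit parsimonious counting on any tuple.
\qed
\end{example}

\section{Conclusion and Future Work}\label{sec:conclusion}

We characterized parsimonious counting for all conjunctive queries.
The property is $\conexp$-complete in general, and decidable in polynomial time for tame queries.

Our hardness proof uses constants in keys, and embeddings that take two facts from one block.
It is natural to ask how the complexity changes if constants and free variables are excluded from keys, or if the upper bound counts only answers that hold in some repair.
We also do not know whether seesaws of bounded dimension suffice in the absence of clashes.
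A broader question is whether the aggregate-logic rewritings of~\cite{AW24,AW26} can be characterized in the presence of self-joins.

\appendix

\section{Helping Constructs and Lemmas}\label{app:helping}

In this section, $q$ is tame and satisfies~\ref{it:T1} and~\ref{it:T2}.
The chase does not change $q$.
We fix a listing for $\vec{x}_0$, and let $\delta(v)$ be the distance from $v$ to $\vec{x}_0$ in the reduced graph.

Two facts follow directly from the definition of cones.
First, all variables of $\cone(F)$ lie in $\inn(F)\cup\key(F)\cup W$.
Second, $\cone(F)$ is \emph{connected}: each of its atoms is linked to $F$ by a sequence of atoms in which neighbors share a variable of $\inn(F)$.

An atom $F$ is \emph{ground} if $\key(F)\subseteq U$.
Ground atoms are not repeated, and all their variables are in $U$.
An atom $F$ is \emph{dominated} if $F\preceq G$ for some $G\neq F$.
Dominated atoms are repeated.

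\begin{lemma}\label{lem:structure}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item If $F$ is repeated and $y\in\inn(F)$, then $\delta(v_F)<\delta(y)<\infty$.
\item Two atoms with the same relation name that have the same variable $y\notin W$ at the same position are equal.
\item Let $F$ be dominated and $H\in\cone(F)$. Then $H$ is dominated. Either $v_H=v_F$ and $\cone(H)=\cone(F)$, in which case we call $H$ a \emph{root} of $\cone(F)$, or else $v_H\in\inn(F)$, $\inn(H)\subseteq\inn(F)$, and $\cone(H)\subseteq\cone(F)$.
\item If~\ref{it:T3} holds, then $\preceq$ is transitive.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A variable outside $U$ and $\vec{x}_0$ first occurs in the listing in an atom that has a key variable outside~$U$.
By induction, $\delta$ is finite outside $U$, and in particular at $v_F$.
The variable $y$ is connected to $v_F$, and by~\ref{it:T2} every path from $y$ to $\vec{x}_0$ passes through $v_F$.

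(b) Suppose the atoms $F,G$ are distinct.
Then $v_F\neq v_G$, so the position is not the key position.
It follows that $v_G\in\inn(F)$ and $v_F\in\inn(G)$, contradicting~(a).

(c) Let $\varphi$ witness $F\preceq G$ with $G\neq F$.
If $\varphi$ fixed one atom of $\cone(F)$, then by~(b) and connectedness it would fix $F$.
So $\varphi(H)\neq H$.
Thus $H$ is repeated, and $v_H\in\inn(F)\cup\{v_F\}$.
If $v_H=v_F$ and $H\neq F$, then $\inn(H)$ and $\inn(F)$ are the same component of the reduced graph without $v_F$, so the cones are equal.
If $v_H\in\inn(F)$, then $v_F\notin\inn(H)$ by~(a), which gives the two inclusions.
In all cases, $\varphi$ witnesses $H\preceq\varphi(H)$.

(d) Let $\varphi$ and $\psi$ witness $F\preceq G$ and $G\preceq H$, where we can assume that the atoms are repeated.
By~\ref{it:T3}, we can assume that some $\chi$ witnesses $H\preceq F$.
Call $N\in\cone(F)$ \emph{good} if $\varphi(N)\in\cone(G)$, $\psi\varphi(N)\in\cone(H)$, and $\chi\psi\varphi(N)=N$.
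The atom $F$ is good.
Let $y\in\inn(F)$ occur in a good atom, so that $\chi\psi\varphi(y)=y$.
The substitutions fix constants and $W$, and $\psi(v_G)=v_H$ and $\chi(v_H)=v_F$.
Hence $\varphi(y)\in\inn(G)$ and $\psi\varphi(y)\in\inn(H)$.
With~(b), it follows that every atom containing $y$ is good.
By connectedness, all atoms of $\cone(F)$ are good, and $\psi\varphi$ witnesses $F\preceq H$.
\end{proof}

\begin{lemma}\label{lem:rigid}
All $\vec{c}$-embeddings in a $\vec{c}$-certain database agree on $W$.
\end{lemma}
\begin{proof}
For each repair $\rep$, exactly one valuation $e_\rep$ on $U$ maps $\vec{z}$ to $\vec{c}$ and the ground atoms into $\rep$.
Let $\rep$ and $\rep'$ differ in one block.
If no ground atom has the relation name of that block, then $e_\rep=e_{\rep'}$.
Otherwise exactly one ground atom $F$ has it, and $e_\rep$ and $e_{\rep'}$ agree on $\cl(q\setminus\{F\})\supseteq W$.
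Changing one block at a time, we see that all $e_\rep$ agree on $W$.
Finally, the ground atoms have distinct relation names, so every $\vec{c}$-embedding maps them into some repair.
\end{proof}

Fix a $\vec{c}$-certain database $P$, and consider only valuations that take these common values on $W$.
Write $e[F]$ for the key value of the fact $e(F)$.
The \emph{test} $(F,a)$ \emph{holds in} $\sep\subseteq P$ if some valuation $e'$ satisfies $e'(\cone(F))\subseteq\sep$ and $e'[F]=a$.
By composition of substitutions,
\begin{equation}\label{eq:compose}
\text{if $e$ embeds $q$ in $\sep$ and $F\preceq G$, then $(F,e[G])$ holds in $\sep$.}
\end{equation}
If $e'[F]=e[F]$, we can \emph{graft} $e'$ onto $e$ at $F$, by giving the variables of $\inn(F)$ their $e'$-values.
The result agrees with $e'$ on the atoms of $\cone(F)$ and with $e$ on all other atoms.
By~\ref{it:T2}, grafting does not change the value of $\vec{x}_0$.

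\begin{lemma}\label{lem:graft}
Let $M\subseteq q$ be a singleton or a set of repeated atoms, and suppose that $(F,e[F])$ holds in $\sep$ for all $F\in M$.
Then grafting at atoms of $M$ turns $e$ into a valuation that maps into $\sep$ every atom of $M$, as well as every atom that $e$ maps into $\sep$.
\end{lemma}
\begin{proof}
At each $F\in M$, graft a witness of $(F,e[F])$.
If there are several atoms, take them in order of nonincreasing $\delta(v_F)$.
By Lemma~\ref{lem:structure}(a), the value of $v_F$ is still unchanged when $F$ is reached.
Each step maps a cone into $\sep$ and leaves the other atoms unchanged.
\end{proof}

\section{Proofs for Section~\ref{sec:tame}}

\begin{lemma}\label{lem:noclash}
A tame query that satisfies \ref{it:T1}--\ref{it:T3} has no clash for $\vec{x}_0$.
\end{lemma}
\begin{proof}
Suppose there is a clash.
Its set $P$ is $\vec{c}$-certain by Lemma~\ref{lem:patterns}.
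Let $\beta$ be the block of $A_1$ and $A_2$, and $R$ its relation name.
For each $R$-atom $F$, let $E_F$ be the set of elements of $\beta$ to which $F$ is mapped by some $\vec{c}$-embedding in $P$.
Some $E_F$ is nonempty, since $\theta_1$ uses $A_1$.

Suppose that $\varphi$ witnesses $F\preceq G$ and that $E_F\neq\emptyset$.
Then $E_G\subseteq E_F$: given $\vec{c}$-embeddings with $e(F)\in\beta$ and $e'(G)\in\beta$, graft $e'\circ\varphi$ onto $e$ at $F$.
By~\ref{it:T3}, the nonempty sets $E_F$ form a chain, so they have a common element $A$.
By symmetry, assume $A\neq A_1$.

Start with $\theta_1$ and go through the $R$-atoms $F$, in order of nondecreasing $\delta(v_F)$ if there are several.
Whenever the current embedding maps $F$ into $\beta$, graft at $F$ an embedding that maps $F$ to $A$.
An $R$-atom treated earlier has a key variable different from $v_F$, and by Lemma~\ref{lem:structure}(a) this variable is not in $\inn(F)$.
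So that atom is outside $\cone(F)$ and keeps its image.
The final embedding avoids $A_1$ and agrees with $\theta_1$ on $\vec{z}$ and $\vec{x}_0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:noseesaw}
A tame query that satisfies \ref{it:T1}--\ref{it:T3} has no seesaw for $\vec{x}_0$.
\end{lemma}
\begin{proof}
Suppose there is a seesaw.
Its set $P$ is $\vec{c}$-certain.
Call a test \emph{stable} if it holds in all repairs $P_I$ or in none.
We first prove that all tests of dominated atoms are stable.

For a dominated atom $F$, put $\im(F)=\{v_G\mid F\preceq G\}$ and $\rho(F)=\max\{\delta(v)\mid v\in\im(F)\}$.
The set $\im(F)$ consists of the images of $v_F$ under the substitutions that fix $W$ and map $\cone(F)$ into $q$.
Hence it is the same for all roots of $\cone(F)$.
Suppose that $(F,a)$ is unstable with $F$ dominated, and choose it so that $(\rho(F),|\im(F)|)$ is lexicographically greatest.

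\emph{Step 1: tests of non-root atoms $H\in\cone(F)$ are stable.}
The variable $v_H$ lies in $\inn(F)$, so its first occurrence in the listing is at a non-key position of an earlier atom of $\cone(F)$.
Iterating this gives a sequence of atoms of $\cone(F)$ from a root to $H$, in which each key variable after the first occurs at a non-key position of the preceding atom.
Choose a witness $\varphi$ of some $F\preceq G$ with $\delta(v_G)=\rho(F)$, and apply it to the sequence.
By Lemma~\ref{lem:structure}(a), $\delta$ increases strictly along the key variables of the image.
Thus $\rho(H)\geq\delta(\varphi(v_H))>\rho(F)$, and the claim follows from the choice of $F$.

\emph{Step 2: only the root blocks matter.}
Let $S$ be the set of those $i\in[k]$ for which $A_i$ has key value $a$ and the relation name of a root of $\cone(F)$.
Suppose that $e$ witnesses $(F,a)$ in $P_I$, and that $I\cap S=I'\cap S$.
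Every $H\in\cone(F)$ with $e(H)\notin P_{I'}$ is a non-root atom.
Its test $(H,e[H])$ holds in $P_I$, and by Step~1 in $P_{I'}$.
Grafting at these atoms does not change the value of $v_F$, so $(F,a)$ holds in $P_{I'}$ by Lemma~\ref{lem:graft}.
Thus the truth of $(F,a)$ in $P_I$ depends only on $I\cap S$.
In particular, $S\neq\emptyset$.

\emph{Step 3: falsifying the test creates no answers.}
Fix $J$ such that $(F,a)$ fails in $P_J$, and put $I^*=(I\setminus S)\cup(J\cap S)$.
By Step~2, the test fails in every $P_{I^*}$.
We claim that $\ans(P_{I^*})\subseteq\ans(P_I)$.

Let $e$ be a $\vec{c}$-embedding in $P_{I^*}$, and let $e(G)\notin P_I$.
Then $e[G]=a$, and $G$ has the relation name of a root $F'$ of $\cone(F)$.
The tests $(F',a)$ and $(F,a)$ are equivalent, so~\eqref{eq:compose} gives $F'\not\preceq G$.
By~\ref{it:T3}, $G\preceq F'$, so $G$ is dominated.
By transitivity, $\im(F)=\im(F')\subseteq\im(G)$, and the inclusion is strict because $v_G\notin\im(F')$.
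By the choice of $F$, the test $(G,a)$ is stable.
It holds in $P_{I^*}$, and hence in $P_I$.
Lemma~\ref{lem:graft} now proves the claim.

The answer $\vec{d}_1$ is missing only in $P_\emptyset$, so the claim gives $\emptyset^*=\emptyset$, that is, $J\cap S=\emptyset$.
In the same way, $\vec{d}_2$ gives $[k]^*=[k]$, that is, $S\subseteq J$.
This contradicts $S\neq\emptyset$.
So all tests of dominated atoms are stable.

To finish, consider the embedding $\mu_\emptyset$ in $P_\emptyset$.
If all atoms that it maps outside $P_{[k]}$ were dominated, then stability and Lemma~\ref{lem:graft} would give $\vec{d}_2\in\ans(P_{[k]})$.
Hence $\mu_\emptyset(G)=A_i$ for some $i$ and some atom $G$ that is not dominated.
Let $M$ be the set of atoms that $\theta_{\{i\}}$ maps outside $P_\emptyset$, that is, to $B_i$.
Each $F\in M$ has the relation name of $G$, so $F\preceq G$ by~\ref{it:T3}.
By~\eqref{eq:compose}, the test $(F,\theta_{\{i\}}[F])$ holds in $P_\emptyset$.
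Lemma~\ref{lem:graft} gives $\vec{d}_1\in\ans(P_\emptyset)$, a contradiction.
\end{proof}

The databases in the next proof are adapted from the completeness proof of~\cite{AW23}.

\begin{lemma}\label{lem:necessary12}
A tame query that admits parsimonious counting satisfies~\ref{it:T1} and~\ref{it:T2}.
\end{lemma}
\begin{proof}
Let $q$ admit parsimonious counting on $\vec{x}$, so that $\vec{x}$ determines $q$.
We first show that no $\inn(F)$ meets $\vec{x}$.
Suppose that a path $\pi$ in the reduced graph leads from $\notkey(F)$ to $\vec{x}$ and avoids $\key(F)$.

\emph{Case that $\pi$ avoids $U$.}
Put $V=U\cup\key(F)$.
Take generic valuations $\theta_1,\theta_2,\theta_3$, where $\theta_1$ and $\theta_2$ agree exactly on $V$, and $\theta_3$ agrees with each of them exactly on $U$.
Let $\db$ be the union of the sets $\theta_j(q)$.
Each fact of $\theta_3(q)$ is alone in its block, so $\db$ is $\theta_1(\vec{z})$-certain.

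\emph{Case that $\pi$ meets $U$.}
Let $u$ be its last vertex in $U$.
Since $u\notin W$, there is an atom $F'$ such that $u$ is not in $V=\cl(q\setminus\{F'\})$.
Since $V\neq U$, we have $\key(F')\subseteq V$.
In the computation of $U$, each variable outside $V$ is added by $F'$ or by an atom with a previously added key variable outside $V$.
So there is a path in $U\setminus V$ from $\notkey(F')$ to $u$.
Replace $F$ by $F'$, and $\pi$ by this path followed by the rest of $\pi$.
Take generic valuations $\theta_1,\theta_2$ that agree exactly on $V$, and let $\db=\theta_1(q)\cup\theta_2(q)$.
Its only inconsistent block is $\{\theta_1(F),\theta_2(F)\}$, so it is $\theta_1(\vec{z})$-certain.

In both cases, $\pi$ avoids $V$, and $\theta_1(F)$ and $\theta_2(F)$ are distinct and key-equal.
Let $i\in\{1,2\}$, and let $e$ be an embedding in $\db$ that agrees with $\theta_i$ on $\vec{z}$ and $\vec{x}$.
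Mapping each $\theta_j(v)$ back to $v$ turns $e$ into an embedding of $q$ in itself that fixes $\vec{z}$ and $\vec{x}$.
By Lemma~\ref{lem:determines}, this embedding is the identity.
So for each atom $H$ there is $j$ with $e(H)=\theta_j(H)$.
Walking along $\pi$ backwards from $\vec{x}$, we find that $e$ agrees with $\theta_i$ on $\pi$, and hence $e(F)=\theta_i(F)$.
Thus no repair has both answers $\theta_1(\vec{x})$ and $\theta_2(\vec{x})$, contradicting Proposition~\ref{pro:semantic}.

Since $\vec{x}$ determines $q$, it includes $\vec{x}_0$, which gives~\ref{it:T2}.
Every other variable of $\vec{x}$ lies in some $\notkey(F)$ but not in $\inn(F)$, and hence in $W\subseteq U$.
So $\vec{x}_0$ determines $q$ as well.
\end{proof}

\begin{lemma}\label{lem:necessary3}
A tame query that admits parsimonious counting satisfies~\ref{it:T3}.
\end{lemma}
\begin{proof}
Let $q$ admit parsimonious counting on $\vec{x}$.
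By Lemma~\ref{lem:necessary12}, Appendix~\ref{app:helping} applies, and $\vec{x}$ includes~$\vec{x}_0$.
Let $F\neq G$ have the same relation name, so that $v_F\neq v_G$.
Take generic valuations $\theta_1,\theta_2,\theta_3$ that pairwise agree exactly on $U$, and then identify the two constants $\theta_1(v_F)$ and $\theta_2(v_G)$.
Let $\db$ be the union of the sets $\theta_j(q)$.
Every inconsistent block has the form $\{\theta_1(H),\theta_2(H')\}$, for repeated atoms with $v_H=v_F$ and $v_{H'}=v_G$.
So every repair includes $\theta_3(q)$, and $\db$ has an optimistic repair $\rep$ for $\vec{c}=\theta_1(\vec{z})$.
By symmetry, assume $\theta_2(G)\in\rep$.
Let $e$ be an embedding in $\rep$ that agrees with $\theta_1$ on $\vec{z}$ and $\vec{x}$.

Call an atom $H$ \emph{kept} if $e(H)=\theta_1(H)$.
Call it \emph{moved} if $e(H)=\theta_2(H')$ for some $H'\neq H$ with $\delta(v_{H'})\geq\delta(v_G)$.
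We show by induction along the listing that every atom $H$ is kept or moved.
A key variable $v$ of $H$ lies in $\vec{z}$ or $\vec{x}_0$, or first occurs at a non-key position of an earlier atom.
By Lemma~\ref{lem:structure}(a,b), one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $e(v)=\theta_1(v)$; or
\item $e(v)=\theta_2(t)$ for a term $t\neq v$ that is a constant, lies in $W$, or satisfies $\delta(t)>\delta(v_G)$.
\end{enumerate}
Suppose that $H$ is not repeated, so that $e(H)=\theta_j(H)$ for some $j$.
If $H$ is ground, it is kept.
Otherwise it has a key variable $v\notin U$ with $e(v)=\theta_j(v)$.
Then (ii) is impossible and (i) forces $j=1$, so $H$ is kept.

Suppose that $H$ is repeated, and let $v=v_H$.
Under~(i), $e(H)$ lies in the block of $\theta_1(H)$, so $H$ is kept, or $v=v_F$ and $H$ is moved.
Under~(ii), write $e(H)=\theta_j(H')$.
Since $v_{H'}\notin U$, the term $t$ is a variable outside $U$, and so $\delta(t)>\delta(v_G)$.
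Then $\theta_2(t)$ is a value of neither $\theta_1$ nor $\theta_3$.
Hence $j=2$ and $v_{H'}=t\neq v$, so $H$ is moved.
This completes the induction.

The argument also shows that all atoms before the first one with key $v_F$ are kept.
Therefore $e(v_F)=\theta_1(v_F)$, and $e(F)=\theta_2(G)$.
So $F$ is moved.
Let $y\in\inn(F)$ occur in a moved atom $H$, with $e(H)=\theta_2(H')$.
If $e(y)=\theta_1(y)$, then, since $y\neq v_F$, the atoms $H$ and $H'$ have $y$ at the same position, contradicting Lemma~\ref{lem:structure}(b).
So no kept atom contains $y$.
By connectedness, all atoms of $\cone(F)$ are moved.
Hence $\theta_2^{-1}\circ e$ maps $\cone(F)$ into $q$ and $F$ to $G$.
It fixes $W$ by Lemma~\ref{lem:rigid}.
Thus $F\preceq G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:tame}]
Necessity is given by Lemmas~\ref{lem:necessary12} and~\ref{lem:necessary3}.
Conversely, under the three conditions, $\vec{x}_0$ determines $q$ and has no clash or seesaw, by Lemmas~\ref{lem:noclash} and~\ref{lem:noseesaw}.
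By the proof of Theorem~\ref{the:if}, $q$ admits parsimonious counting on $\vec{x}_0$.

Conditions~\ref{it:T1} and~\ref{it:T2} are tested by closure and reachability computations.
If they hold, we test $F\preceq G$ for repeated atoms as follows.
Set $\varphi(v_F)=v_G$, let $\varphi$ fix $W$, and go through $\cone(F)$ in the order of the listing.
Each key variable of the current atom is $v_F$, lies in $W$, or occurs in an earlier atom of $\cone(F)$.
So the key of its image is known.
Since no two atoms of $q$ are key-equal, there is at most one candidate for that image.
The test therefore takes polynomial time.
\end{proof}

\end{document}
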